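# On large errors of the minimum distance procedure for threshold selection in tail analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-law exponents are commonly estimated by the Hill estimator at the threshold that minimizes a Kolmogorov–Smirnov distance. Drees, Janßen, Resnick and Wang observed that this estimator has heavier tails than a normal law. We determine how heavy they are. For $n$ iid Pareto observations, the standardized error exceeds $x$ with probability $\exp(-(c_*+o(1))x^{2/3})$ throughout the range $1\ll x\ll n^{1/2}$. The probability of a fixed error is exponentially small in $n^{1/3}$ rather than in $n$, and the law of the iterated logarithm holds with $(\log\log n)^{3/2}$ in place of $(\log\log n)^{1/2}$. We identify the constants in these results through one variational problem. For tails with second order parameter $\rho$, the exponent $2/3$ becomes $(2\rho+1)/(3\rho+1)$.

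**Key words.** Power laws, threshold selection, Hill estimator, large deviations, small deviations, law of the iterated logarithm

**AMS subject classifications.** 62G32, 60F10, 60F15, 62G30

## 1. Introduction

Incomes, insurance losses and the degrees of large networks are often modeled by power laws. Such a model is meant only for large values, so one must decide where the tail begins before estimating its exponent. Clauset, Shalizi and Newman [3] automated this decision by choosing the threshold above which the fitted law is closest to the data. Their method is now standard, and it is often applied to large collections of data sets without inspection of the individual fits. It then matters how often the estimate is far from the truth.

If the number $k$ of upper order statistics is fixed in advance, this question is well understood. For Pareto data the probability of a fixed error of the Hill estimator [8] is exponentially small in $k$. See Cheng [2] for general tails, and [7] for recent work and further references.

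Less is known about the selected threshold. Drees, Janßen, Resnick and Wang [5] derived a non-normal limit law for Pareto samples, assuming that a limiting criterion has a unique minimizer. Bhattacharya, Chen, van der Hofstad and Zwart [1] proved weak consistency under regular variation, and Wang [15] obtained limit laws for network degrees. These results describe typical samples. A Q-Q plot in [5] shows, however, that the estimator has much heavier tails than a normal law. We ask how heavy these tails are and which samples produce them. To our knowledge, neither question has been studied.

### 1.1. Minimum distance selection procedure (MDSP)

Let $X_{(1)}>\dots>X_{(n)}$ be the order statistics of positive iid observations with continuous cdf $F$. For $1\le k<n$ put

$$
\hat\alpha_{n,k}=\Big(\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k+1)}}\Big)^{-1},\qquad
D_k=\sup_{y\ge1}\Big|\frac1k\sum_{i=1}^k 1\Big\{\frac{X_{(i)}}{X_{(k+1)}}>y\Big\}-y^{-\hat\alpha_{n,k}}\Big| .
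$$

The MDSP selects the smallest minimizer $k_n^*$ of $D_k$ and reports $\hat\alpha_n^*=\hat\alpha_{n,k_n^*}$. We write $D_n^*=\min_kD_k$. Our $k$ counts exceedances and is one less than the index used in [5].

### 1.2. Summary

For Pareto samples we show the following.

- The tails of the standardized error are stretched exponential with exponent $2/3$. No limit law of the error has a finite exponential moment.
- The logarithm of the probability of a fixed error is of order $n^{1/3}$. For the maximum likelihood estimator it is of order $n$.
- As the sample grows, $k_n^*$ falls infinitely often to the order $n/(\log\log n)^2$, and the error reaches the order $n^{-1/2}(\log\log n)^{3/2}$.

Section 2 gives the deviation probabilities in the Pareto case. Section 3 treats distributions that are Pareto only in the tail, exactly or asymptotically. Section 4 contains the almost sure results. We never need the uniqueness assumption of [5]. The proofs are in the appendix.

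## 2. The Pareto case

In this section

$$
1-F(x)=(x/x_0)^{-\alpha},\qquad x\ge x_0. \tag{2.1}
$$

Two quantities enter the results. The first measures how unlikely it is that every threshold fits badly. For $0<u\le t\le1$ let

$$
z_f(u,t)=\frac ut\Big(\frac{f(t)}t\log\frac tu-\int_{(u,t]}\frac{df(v)}v\Big).
$$

If $W$ is a Brownian motion and $f(t)=W(t)-\int_0^tW(v)\,dv/v$, then $z_f(st,t)$ is the limit field $Z(s,t)$ of [5]. Let $\mathcal H$ be the space of absolutely continuous $f$ on $[0,1]$ with $f(0)=0$ and $\dot f\in L^2$. Define

$$
\kappa=\inf\Big\{\tfrac12\|\dot f\|_2^2:\ f\in\mathcal H,\ \sup_{0<u\le t}|z_f(u,t)|\ge1\text{ for all }t\in(0,1]\Big\}. \tag{2.2}
$$

Lemma A.5 shows that $10/3\le\kappa\le9.5$.

The second quantity measures how unlikely it is that one threshold fits very well. Let $K_k$ be the Kolmogorov–Smirnov statistic of $k$ iid uniform variables, and put

$$
q_k(a)=P\{kK_k\le a\},\qquad \psi(a)=-\lim_{k\to\infty}k^{-1}\log q_k(a).
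$$

By Lemma A.1 the limit exists, $\psi(a)=1-\log(2a-1)$ for $1/2<a\le1$, and $\psi(a)\sim\pi^2/(8a^2)$ as $a\to\infty$. Other values can be computed from Durbin's matrix formula for $q_k$; see [10]. For $a\le1/2$ we have $\psi(a)=\infty$.

A heuristic explains the exponent $2/3$. A relative error $y$ occurs if, for some $k\ll n$ and some level $d$, we have $D_k\le d$, all substantially lower thresholds give distances above $d$, and $\hat\alpha_{n,k}$ has relative error $y$. The negative logarithms of the three probabilities are about

$$
\frac{\pi^2}{8kd^2},\qquad \kappa nd^2,\qquad \frac{ky^2}2 .
$$

Their product depends on neither $k$ nor $d$. Hence their smallest possible sum is $c_*(ny^2)^{1/3}$, where

$$
c_*=3\Big(\frac{\pi^2\kappa}{16}\Big)^{1/3}\in(3.8,\,5.5).
$$

A similar balance involving a confinement probability gives the exponent $1/3$ for the one-dimensional Wiener sausage [4]. Our first theorem confirms the heuristic.

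**Theorem 2.1.** *Assume (2.1).*

(i) *If $x_n\to\infty$ and $x_n=o(n^{1/2})$, then for either sign*

$$
\log P\{\pm n^{1/2}(\hat\alpha_n^*/\alpha-1)\ge x_n\}\sim-c_*x_n^{2/3}.
$$

*Conditionally on either event, $x_n^{4/3}k_n^*/n\to2c_*/3$ in probability.*

(ii) *If $l_n=o(n)$ and $l_n/n^{1/3}\to\infty$, then*

$$
\log P\{k_n^*\le l_n\}\sim-\pi\Big(\frac{\kappa n}{2l_n}\Big)^{1/2}.
$$

Since $x_n$ and $n/l_n$ may grow arbitrarily slowly, we also obtain the tails of the limit law studied in [5].

**Corollary 2.2.** *The sequence $(k_n^*/n,\ n^{1/2}(\hat\alpha_n^*/\alpha-1))$ is tight, and every weak limit point $(T,Y)$ satisfies*

$$
\log P\{\pm Y>x\}\sim-c_*x^{2/3}\quad(x\to\infty),\qquad
\log P\{T\le t\}\sim-\pi\Big(\frac\kappa{2t}\Big)^{1/2}\quad(t\downarrow0).
$$

Errors of fixed size are caused by about $n^{1/3}$ observations whose counting function stays within a bounded distance of a fitted power law. A Gaussian approximation is not valid on this scale, and the whole function $\psi$ appears. Put $\varphi(z)=z-\log(1+z)$.

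**Theorem 2.3.** *Assume (2.1) and let*

$$
J(r)=3\Big(\frac\kappa4\Big)^{1/3}\Big(\min_{a>1/2}a\big[\psi(a)+\varphi(1/r-1)\big]\Big)^{2/3},\qquad r>0,\ r\ne1 .
$$

*Then $0<J(r)<\infty$. For $r>1$,*

$$
n^{-1/3}\log P\{\hat\alpha_n^*\ge r\alpha\}\to-J(r),
$$

*and for $r<1$ the same holds for $P\{\hat\alpha_n^*\le r\alpha\}$.*

For the maximum likelihood estimator $\hat\alpha_{n,n-1}$ these probabilities are $\exp(-n\varphi(1/r-1)+o(n))$. Measured by the risk of a fixed error, the MDSP with $n$ observations is thus only as reliable as maximum likelihood with a constant multiple of $n^{1/3}$ observations. In terms of the limiting variance, the loss reported in [5] is a factor of about $1.88$.

**Remark 2.4.** Requiring a minimal number of exceedances does not remove the effect if that number is $o(n^{1/3})$. On the events constructed for the lower bounds, $k_n^*$ already exceeds it. Restricting the search to $k\ge\eta n$ does restore Gaussian tail bounds, by (F1) in the appendix.

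## 3. Deviations from the Pareto model

Now suppose that

$$
F^\leftarrow(1-t)=x_0t^{-1/\alpha}(1+G(t)),
$$

where one of the following conditions holds.

(a) $G$ vanishes on some interval $(0,t_0)$. In this case we put $\rho=\infty$.

(b) $G$ is continuously differentiable near $0$, $G(0+)=0$, and $G'(t)\sim g_0t^{\rho-1}$ as $t\downarrow0$, for some $g_0\ne0$ and $0<\rho<\infty$.

Case (a) is the structural break model of [5], with no smoothness condition at the break. Case (b) includes the Fréchet, Burr and absolute Student distributions. Put

$$
N_n=n^{2\rho/(2\rho+1)},\qquad \gamma=\frac{2\rho+1}{3\rho+1},
$$

with $N_n=n$ and $\gamma=2/3$ if $\rho=\infty$. The deterministic $k$ that balances bias and variance is of order $N_n$.

**Theorem 3.1.** *Under (a) or (b) there are constants $c,C>0$ with the following property. If $x_n\to\infty$ and $x_n\le N_n^{1/2}/2$, then for either sign and all large $n$,*

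$$
\exp(-Cx_n^\gamma)\le P\{\pm N_n^{1/2}(\hat\alpha_n^*/\alpha-1)\ge x_n\}\le\exp(-cx_n^\gamma).
$$

*In particular, for fixed $y\in(0,1/2]$,*

$$
-\log P\{|\hat\alpha_n^*/\alpha-1|\ge y\}\asymp n^{\rho/(3\rho+1)},
$$

*where the exponent is $1/3$ if $\rho=\infty$.*

Since $\gamma<1$, the tails are heavier than exponential for every $\rho$. For Fréchet data, where $\rho=1$, a fixed error has probability exponentially small in $n^{1/4}$. For the Hill estimator with $k=\lfloor N_n\rfloor$ it is exponentially small in $n^{2/3}$.

## 4. Growing samples

Suppose that the MDSP is applied to $X_1,\dots,X_n$ for every $n$, along one infinite iid sequence. The rare events of Section 2 then recur.

**Theorem 4.1.** *Under (2.1), almost surely and for either sign,*

$$
\limsup_{n\to\infty}\ \pm\frac{n^{1/2}(\hat\alpha_n^*/\alpha-1)}{(\log\log n)^{3/2}}=\frac4{\pi\sqrt{27\kappa}},
\qquad
\liminf_{n\to\infty}\frac{k_n^*(\log\log n)^2}n=\frac{\pi^2\kappa}2 .
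$$

The estimator is therefore strongly consistent in this model. Its largest errors exceed those of the maximum likelihood estimator by a factor of order $\log\log n$.

## 5. Conclusions

The MDSP can prefer a small group of observations because they happen to fit a power law very well. In a Pareto sample, the quality of this fit is independent of the accuracy of the fitted exponent. This costs a constant factor in typical samples, but it changes the order of the deviation probabilities and of the almost sure error.

We have not found $\kappa$ in closed form, and the constants in Theorem 3.1 do not match. Also, the results are logarithmic asymptotics and should not be used as numerical approximations at conventional confidence levels.

## Appendix A. Proofs

### A.1. Notation and standard facts

The positive constants $c,C$ may change from line to line. Let $U_i=1-F(X_i)$, with order statistics $U_{(1)}<\dots<U_{(n)}$ and $U_{(n+1)}=1$. By Rényi's representation, the variables $E_i=i\log(U_{(i+1)}/U_{(i)})$ are iid standard exponential. For $1\le i\le k+1$ put

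$$
S_k=\sum_{l\le k}E_l,\qquad H_k=\frac{S_k}k,\qquad V_{i,k}=\exp\Big(-\sum_{l=i}^k\frac{E_l}l\Big),\qquad \hat V_{i,k}=V_{i,k}^{1/H_k}.
$$

Then $(V_{i,k})_{i\le k}$ are distributed as $k$ uniform order statistics, and $S_k=-\sum_{i\le k}\log V_{i,k}$.

Except in Section A.6 we assume (2.1). Then $H_k=\alpha/\hat\alpha_{n,k}$ and

$$
kD_k=\tfrac12+\max_{i\le k}|k\hat V_{i,k}-i+\tfrac12|. \tag{A.1}
$$

The same formula with $V$ in place of $\hat V$ gives $K_k$. Since $|v^p-v|\le|\log p|/e$ for $v\in[0,1]$,

$$
|D_k-K_k|\le|\log H_k|/e. \tag{A.2}
$$

The ratios of iid exponential variables are independent of their sum. Hence **$D_k$ and $H_k$ are independent**.

We use the following known results.

**(F1)** $P\{K_k>z\}\le2e^{-2kz^2}$ [11]. By the maximal form of Chernoff's bound, $P\{\sup_{k\ge m}H_k\ge1+z\}\le e^{-m\varphi(z)}$ for $z>0$, and $P\{\inf_{k\ge m}H_k\le1+z\}\le e^{-m\varphi(z)}$ for $-1<z<0$. With (A.2) this gives $P\{D_k>z\}\le Ce^{-ckz^2}$.

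**(F2)** ([12]; see also [6, Lemma 2.1].) If $g>0$ is continuous on $[0,1]$, $a\to\infty$ and $k/a^2\to\infty$, then

$$
\log P\{|S_i-i|\le ag(i/k)\text{ for all }i\le k\}\sim-\frac{\pi^2k}{8a^2}\int_0^1g^{-2}.
$$

**(F3)** [13] If $\lambda\to\infty$ and $\lambda=o(n)$, the processes $B_n(u)=(n\lambda)^{-1/2}(S_{\lfloor nu\rfloor}-\lfloor nu\rfloor)$, $0\le u\le1$, satisfy a large deviation principle in the supremum norm with speed $\lambda$. The rate is $\frac12\|\dot f\|_2^2$ on $\mathcal H$ and infinite elsewhere.

**(F4)** [9] The empirical cdf $F_k$ of $k$ uniform variables can be coupled with a Brownian bridge $B^\circ$ so that

$$
P\big\{\sup\nolimits_v|k(F_k(v)-v)-k^{1/2}B^\circ(v)|>C\log k+z\big\}\le Ce^{-cz}.
$$

**(F5)** [14] For a centered Gaussian vector $(\xi_0,\dots,\xi_m)$,

$$
P\{|\xi_i|\le b_i\text{ for all }i\ge0\}\ge P\{|\xi_0|\le b_0\}\,P\{|\xi_i|\le b_i\text{ for all }i\ge1\}.
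$$

### A.2. Very good fits

**Lemma A.1.** *On $(1/2,\infty)$ the limit $\psi$ exists and is finite, continuous, nonincreasing and positive. Moreover, $\psi(a)=1-\log(2a-1)$ for $1/2<a\le1$, and $a^2\psi(a)\to\pi^2/8$ as $a\to\infty$.*

*Fix $a_0>1/2$. If $a\ge a_0$ and $k/a^2\to\infty$, then $\log q_k(a)\sim-k\psi(a)$. For each $\varepsilon>0$ there is $c>0$ such that*

$$
q_k(a)\ge ce^{-(1+\varepsilon)k\psi(a)}\qquad\text{for all }k\ge1,\ a\ge a_0. \tag{A.3}
$$

*Proof.* For a unit Poisson process $\Pi$, the probabilities

$$
P\{\Pi(k)=k,\ \sup\nolimits_{u\le k}|\Pi(u)-u|\le a\}=q_k(a)P\{\Pi(k)=k\}
$$

are positive and supermultiplicative in $k$. So $\psi$ exists and is finite. The constraints $|kv_i-i+\frac12|\le a-\frac12$ are jointly convex in $(v,a)$. By the Brunn–Minkowski inequality $q_k$ is log-concave, so $\psi$ is convex and hence continuous. For $a\le1$ the constraints define disjoint intervals, and $q_k(a)=k!((2a-1)/k)^k$.

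Now let $a\to\infty$ and $k/a^2\to\infty$. Represent the uniform order statistics as $S_i/S_{k+1}$. They are independent of $S_{k+1}$, and

$$
\big|kK_k-\max\nolimits_{i\le k}|S_i-i|\big|\le1+|S_{k+1}-k| .
$$

It follows that

$$
q_k(a)P\{|S_{k+1}-k|\le\varepsilon a\}\le P\{\max\nolimits_{i\le k}|S_i-i|\le(1+2\varepsilon)a\}.
$$

The second factor on the left is at least $cak^{-1/2}=e^{-o(k/a^2)}$, so (F2) bounds $q_k(a)$ from above. For a lower bound, apply (F2) to $k+1$ steps with $g\le1-2\varepsilon$, $g(1)=\varepsilon$ and $\int g^{-2}\le(1-3\varepsilon)^{-2}$. Together these give $\log q_k(a)\sim-\pi^2k/(8a^2)$.

Letting $k$ grow sufficiently fast shows that $a^2\psi(a)\to\pi^2/8$, and positivity follows by monotonicity. For convergent $a$, the relation $\log q_k(a)\sim-k\psi(a)$ follows from monotonicity and continuity. Passing to subsequences gives the general case.

Consequently there is $M$ such that (A.3) holds with $c=1$ whenever $k\ge Ma^2$. Otherwise $q_k(a)\ge q_k(a_0\vee(k/M)^{1/2})$. This bound is positive, and it has a positive limit by Kolmogorov's theorem. ∎

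**Lemma A.2.** *Fix $\varepsilon,M>0$. Let $m\le m'\le2m$ be integers, $a\ge1/2$, and $\mathcal B$ an interval. If $\mu=m/a^2$ is sufficiently large, then*

$$
P\{\exists k\in[m,m']:kD_k\le a,\ H_k\in\mathcal B\}
\le\mu^3\max_{m\le l\le m'}q_l((1+\varepsilon)a)\,P\{\operatorname{dist}(H_l,\mathcal B)\le\varepsilon/a\}+e^{-M\mu}.
$$

*Moreover, for all $m\ge1$ and $\delta>0$,*

$$
P\{\min\nolimits_{k\le m}D_k\le\delta\}\le C\exp\big(-c/(m\delta^2)\big). \tag{A.4}
$$

*Proof.* For $l\in[m,m']$ the gamma density gives $P\{|\log H_l|\le\varepsilon a/l\}\ge c\mu^{-1/2}$. By (A.2) and the independence of $D_l$ and $H_l$,

$$
P\{lD_l\le(1+\varepsilon/2)a\}\le C\mu^{1/2}q_l((1+\varepsilon)a). \tag{A.5}
$$

If $a^2<\mu$, then $m<\mu^2$. A union bound and a second use of independence prove the first claim.

Suppose that $a^2\ge\mu$. Take a grid of $O(\mu^2)$ integers in $[m,m']$ that contains $m'$ and has mesh at most $a^2/\mu$. By (F1), outside an event of probability $2e^{-c\mu^{3/2}}$ we have $|H_k-1|\le\mu^{1/4}/a$ for all $k\ge m$. Let $k$ be the first index in $[m,m']$ at which this inequality, $kD_k\le a$ and $H_k\in\mathcal B$ all hold. Let $l\ge k$ be the next grid point.

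Since $k$ is a stopping time, Kolmogorov's inequality shows that, with conditional probability at least $1/2$,

$$
\Delta:=\max_{k\le j\le l}|(S_j-S_k)/H_k-(j-k)|\le Ca\mu^{-1/2}.
$$

On this event $|H_l-H_k|\le2\Delta/l\le\varepsilon/a$.

To compare the distances, divide all $E_j$ by $H_k$. This leaves $D_k$ and $D_l$ unchanged and makes $K_k=D_k$. Summation by parts gives $lV_{i,l}=i+O(1+\Delta)$ for $k<i\le l+1$. For $i\le k$,

$$
lV_{i,l}=lV_{k+1,l}V_{i,k}=kV_{i,k}+O(1+\Delta).
$$

With (A.2) we get $lD_l\le kD_k+O(1+\Delta)\le(1+\varepsilon/2)a$. Summing over the grid and using (A.5) and independence proves the first claim.

For (A.4), apply it on the ranges $[2^j,2^{j+1}]$, $2^j\le m$, with $a=2^{j+1}\delta$ and $\mathcal B=\mathbb R$. Ranges with $a<1/2$ contribute nothing, by (A.1). By Lemma A.1 each other range contributes at most $C\exp(-c2^{-j}\delta^{-2})$, and these bounds sum to (A.4). ∎

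The next lemma shows that estimating $\alpha$ does not make a very good fit less likely on the logarithmic scale.

**Lemma A.3.** *If $a\ge a_0>1/2$ and $\mu=k/a^2\to\infty$, then $\log P\{kD_k\le a\}\ge-(1+o(1))k\psi(a)$.*

*Proof.* Regard the $kV_{i,k}$ as the points of $\Pi$ in $(0,k]$, conditioned on $\Pi(k)=k$, and put $A(u)=\Pi(u)-u$. Then

$$
kK_k=\sup_{u\le k}|A(u)|,\qquad S_k-k=\int_0^kA(u)\frac{du}u .
$$

Note that $k\psi(a)\asymp\mu$. By (A.2) and Lemma A.1 it suffices to show, for each $\varepsilon>0$, that the event

$$
kK_k\le(1+\varepsilon)a,\qquad|S_k-k|\le2\varepsilon a \tag{A.6}
$$

has probability at least $\exp(-(1+\varepsilon)k\psi(a)-o(\mu))$.

*Case 1: $\mu\le\log^5k$.* Use the coupling (F4). The variable $\int_0^1A(u)\,du/u\ge-1$ has a bounded exponential moment of order $1/2$. The variable $k^{1/2}\int_0^{1/k}B^\circ(v)\,dv/v$ is Gaussian with bounded variance. Hence, outside an event of probability $C\exp(-c\log^6k)$,

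$$
kK_k=k^{1/2}\|B^\circ\|_\infty+O(\log^7k),\qquad S_k-k=k^{1/2}\int_0^1B^\circ(v)\frac{dv}v+O(\log^7k).
$$

The remainders are $o(a)$. By (F5),

$$
P\Big\{\|B^\circ\|_\infty\le\mu^{-1/2},\ \Big|\int_0^1B^\circ(v)\frac{dv}v\Big|\le\varepsilon\mu^{-1/2}\Big\}\ge c\mu^{-1/2}P\{\|B^\circ\|_\infty\le\mu^{-1/2}\}.
$$

By Kolmogorov's formula the right side is $\exp(-\pi^2\mu/8+o(\mu))$, as required.

*Case 2: $\mu>\log^5k$.* We construct an event for the unconditioned process that implies both $\Pi(k)=k$ and (A.6). Conditioning can only increase its probability.

Let $r=\lceil\mu^{1/2}\rceil$ and choose $\theta$ such that $\sum_{i\le r}\log(r/(i-\frac12-\theta))=r$. At $\theta=0$ the sum is $r+O(1)$, and its derivative is at least $\log r$ for $|\theta|<1/2$. So there is a solution $\theta=o(1)$. Require exactly $r$ points in $(0,r]$, the $i$th within $1/r$ of $i-\frac12-\theta$. This has probability $e^{-r}(2/r)^r=e^{-o(\mu)}$. It gives $|A|\le a$ on $(0,r]$ and $\int_0^rA(u)\,du/u=o(1)$.

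Put $r_0=r$ and $r_j=k\wedge(r_{j-1}+\lfloor r_{j-1}/r\rfloor)$. This divides $(r,k]$ into $O(r\log k)$ blocks. In block $j$ require exactly $r_j-r_{j-1}$ points and $|A-A(r_{j-1})|\le a$. By (A.3), these independent requirements have joint probability at least

$$
\exp\big(-(1+\varepsilon)k\psi(a)-O(r\log^2k)\big),
$$

and $r\log^2k=o(\mu)$.

Reflecting block $j$ about its midpoint preserves its requirement and changes the sign of

$$
\xi_j=\frac1{r_{j-1}}\int_{r_{j-1}}^{r_j}(A(u)-A(r_{j-1}))\,du .
$$

At the cost of a factor $1/2$ per block, we may therefore also require $\xi_j\sum_{i<j}\xi_i\le0$ for every $j$. Since $|\xi_j|\le a/r$, this gives $|\sum_j\xi_j|\le a/r$. Finally, $0\le1/r_{j-1}-1/u\le1/(ru)$ in block $j$, so

$$
\Big|\int_r^kA(u)\frac{du}u\Big|\le\frac ar(1+\log k)=o(a).
$$

Thus (A.6) holds. ∎

### A.3. A local obstruction to a good fit

Fix $q>1$. Write $i'=\lceil qi\rceil$ and $i''=\lceil qi'\rceil$, and define the Pickands-type statistic

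$$
R_i=\log\sum_{i<l\le i'}\frac{E_l}l-\log\sum_{i'<l\le i''}\frac{E_l}l .
$$

It depends only on the ratios of $E_{i+1},\dots,E_{i''}$.

**Lemma A.4.** *Fix $Q>1$. There is $C_0$ such that the following holds for large $i$ and small $\delta$.*

(i) *For arbitrary positive numbers $E_l$, if $i\le k\le Qi$ and $D_k\le\delta$, then $|H_i/H_k-1|\le C_0\delta$. If also $k\ge i''$, then $|R_i|\le C_0\delta$.*

(ii) *For iid exponential $E_l$ and $0<z\le1/2$,*

$$
P\{R_i>z\}\ge ce^{-Ciz^2},\qquad P\{|R_i|>z\}\le Ce^{-ciz^2}.
$$

*Proof.* (i) By (A.1), $\delta\ge1/(2k)$ and $|\hat V_{l+1,k}-l/k|\le\delta$. Hence

$$
g_l:=-\log\hat V_{l+1,k}=\log(k/l)+O(\delta),\qquad i\le l\le k .
$$

Both sums in $R_i$ therefore equal $H_k(\log q+O(\delta))$. Furthermore $E_l/H_k=l(g_{l-1}-g_l)$, so

$$
\frac{S_k-S_i}{H_k}=ig_i+\sum_{l=i}^{k-1}g_l=k-i+O(k\delta).
$$

This gives $S_i/H_k=i+O(k\delta)$.

(ii) The upper bound follows from Bernstein's inequality. By the central limit theorem, $P\{R_i>0\}\to1/2$. Multiplying $E_{i+1},\dots,E_{i'}$ by $e^z$ adds $z$ to $R_i$. The corresponding likelihood ratio has second moment $(1-(e^z-1)^2)^{-(i'-i)}\le e^{Ciz^2}$. The Cauchy–Schwarz inequality gives the lower bound. ∎

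### A.4. Bad fits at all low thresholds

Put $\Phi_\delta f(t)=\sup_{\delta\le u\le t}|z_f(u,t)|$ and $\Phi f(t)=\sup_{0<u\le t}|z_f(u,t)|$. Integration by parts shows that $\Phi_\delta f(t)$ is Lipschitz in $f$ for the supremum norm on $[\delta,1]$, uniformly in $t\ge\delta$. Define $\kappa_\eta$ as in (2.2), with the constraint imposed only for $t\ge\eta$.

**Lemma A.5.**

(i) $10/3\le\kappa\le9.5$.

(ii) *$\kappa_\eta\to\kappa$ as $\eta\downarrow0$.*

(iii) *For every $\varepsilon>0$ and all sufficiently small $\eta$, there is $g\in\mathcal H$ such that $g=0$ on $[0,\eta]$, $\frac12\|\dot g\|_2^2\le\kappa+\varepsilon$, and $\Phi_\eta g\ge1$ on $[4\eta,1]$.*

*Proof.* (i) By the Cauchy–Schwarz inequality,

$$
z_f(u,1)^2\le\big(u(1-u)-u^2\log^2u\big)\|\dot f\|_2^2\le0.15\,\|\dot f\|_2^2 .
$$

This gives the lower bound. For $f(u)=u\log u$ we have $\|\dot f\|_2=1$ and $z_f(te^{-\sigma},t)=e^{-\sigma}(\sigma^2/2-\sigma)$. Taking $\sigma=2-\sqrt2$ shows that $\Phi f\ge0.23$, which gives the upper bound.

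(ii) The Cauchy–Schwarz inequality also gives

$$
t|z_f(u,t)|\le2\|\dot f\|_2\,u^{1/2}. \tag{A.7}
$$

Take functions $f_\eta$ that are admissible for $\kappa_\eta$ and within $\eta$ of the infimum. Along a subsequence they converge weakly in $\mathcal H$, and hence uniformly, to some $f$. By (A.7), $\Phi f_\eta(t)\to\Phi f(t)$ for every $t$. So $f$ is admissible in (2.2), and lower semicontinuity gives $\kappa\le\lim\kappa_\eta\le\kappa$.

(iii) Take an admissible $f$ with $\frac12\|\dot f\|_2^2\le\kappa+\varepsilon/2$. For a function with bounded derivative, the left side of (A.7) is $O(u\log(1/u))$. By (A.7) and density, $t|z_f(u,t)|=o(u^{1/2})$ as $u\to0$, uniformly in $t\ge u$. Also $f(u)=o(u^{1/2})$.

Let $\theta^2=\varepsilon/2$. Set $g=0$ on $[0,\eta]$, $g(2\eta)=\theta\eta^{1/2}$ and $g=f$ on $[4\eta,1]$, and interpolate linearly. This adds at most $3\theta^2/4+o(1)$ to $\frac12\|\dot f\|_2^2$. For $t\ge4\eta$, the function $w(u)=(t/u)z_g(u,t)$ satisfies

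$$
|w(\eta)-2w(2\eta)+w(4\eta)|=\big(\tfrac32\theta\log2+o(1)\big)\eta^{-1/2}.
$$

Hence $\Phi_\eta g(t)\ge c\theta\eta^{1/2}/t$. For small $\eta$ this exceeds $\sup_{u\le4\eta}|z_f(u,t)|$. For $u\ge4\eta$ we have $z_g(u,t)=z_f(u,t)$. Therefore $\Phi_\eta g(t)\ge\Phi f(t)\ge1$. ∎

Now let $\lambda\to\infty$, $\lambda=o(n)$, and $d_n=(\lambda/n)^{1/2}$. For $t=k/n$, $\delta\le u\le t$ and $i=\lfloor nu\rfloor$,

$$
H_k=1+d_n\frac{B_n(t)}t,\qquad-\log V_{i+1,k}=\log\frac tu+d_n\int_{(u,t]}\frac{dB_n(v)}v+O(1/n).
$$

If $|B_n|$ is bounded by a fixed constant on $[\delta,1]$, a Taylor expansion gives, uniformly in $u$ and $t$,

$$
\hat V_{i+1,k}-i/k=d_nz_{B_n}(u,t)+o(d_n). \tag{A.8}
$$

**Lemma A.6.** *If the event $\mathcal E_n$ depends only on the first $o(n)$ of the variables $E_i$, then for $d\ge0$*

$$
\limsup\lambda^{-1}\log P(\mathcal E_n\cap\{D_n^*\ge dd_n\})\le\limsup\lambda^{-1}\log P(\mathcal E_n)-\kappa d^2 .
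$$

*Proof.* We may assume $d>0$. Fix $\eta$, $M$ and $\varepsilon<d/2$. Let $\delta<\eta$ and $m=\lfloor\delta n\rfloor$. By (F1) and (F3), outside an event of probability $Ce^{-cM^2\lambda}$ we have $\|B_n\|_\infty\le M$ and $K_m\le M\delta^{-1/2}d_n$.

For $i<m$ and $k\ge\eta n$, the identity $\hat V_{i+1,k}=\hat V_{m+1,k}V_{i+1,m}^{1/H_k}$ gives

$$
|\hat V_{i+1,k}-i/k|\le|\hat V_{m+1,k}-m/k|+\frac mk\big(K_m+|\log H_k|\big).
$$

The last term is at most $d_n(M\delta^{1/2}/\eta+2M\delta/\eta^2)$. Choose $\delta$ so that this is below $\varepsilon d_n/2$. By (A.8), and since $B_n$ is constant between grid points, $D_n^*\ge dd_n$ then implies $\Phi_\delta B_n\ge d-\varepsilon$ on $[\eta,1)$.

Let $B_n'$ be $B_n$ with the summands on which $\mathcal E_n$ depends removed. It is independent of $\mathcal E_n$. By (F3), $\lambda^{-1}\log P\{\|B_n-B_n'\|_\infty>z\}\to-\infty$ for each $z>0$. So $B_n'$ also satisfies (F3), and we may replace the last event by

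$$
\{\Phi_\delta B_n'\ge d-2\varepsilon\text{ on }[\eta,1)\}.
$$

This condition defines a closed set on which the rate is at least $\kappa_\eta(d-2\varepsilon)^2$. Let $M\to\infty$, $\varepsilon\to0$ and $\eta\to0$. ∎

### A.5. Proofs for Section 2

We treat two regimes together.

- **(M)** $\lambda\to\infty$ and $\lambda=o(n^{1/3})$. Put $\Psi(a)=\pi^2/(8a^2)$ and $\Lambda(y)=y^2/2$.
- **(L)** $\lambda=n^{1/3}$. Put $\Psi=\psi$ and $\Lambda(y)=\varphi(y)$, $y>-1$.

In both regimes $\Psi:[0,\infty)\to(0,\infty]$ is continuous. Set

$$
m_n=n/\lambda^2,\qquad a_n=m_nd_n=(n/\lambda^3)^{1/2},\qquad Y_k=a_n(H_k-1).
$$

Then $m_n/a_n^2=nd_n^2=\lambda$ and $a_nd_n=1/\lambda$. With a view to Theorem 4.1, we consider all near-minimizers,

$$
\mathcal K_n=\{k<n:D_k\le D_n^*+n^{-1/2}\}.
$$

Note that $n^{-1/2}=o(d_n)$.

Let $\mathcal B_y$ be $[y,\infty)$, $\mathbb R$ or $(-\infty,y]$ according as $y$ is positive, zero or negative. Given a closed set $\mathcal T\subset[0,\infty)$, call $k$ *bad* if $k/m_n\in\mathcal T$ and $Y_k\in\mathcal B_y$. Define

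$$
I(\mathcal T,y)=\inf\{\kappa d^2+s\Psi(sd)+s\Lambda(y):\ s\in\mathcal T,\ s>0,\ d>0\}.
$$

**Proposition A.7.** *In both regimes,*

$$
\limsup\lambda^{-1}\log P\{\text{some }k\in\mathcal K_n\text{ is bad}\}\le-I(\mathcal T,y).
$$

*If $\mathcal T=[0,t]$ with $t>0$, or $\mathcal T=[0,\infty)$, then also*

$$
\liminf\lambda^{-1}\log P\{\text{every }k\in\mathcal K_n\text{ is bad}\}\ge-I(\mathcal T,y).
$$

*Proof. Upper bound.* If $y=0$ and $\mathcal T$ is unbounded, then $I=0$ and there is nothing to prove. Otherwise we may discard the following events, whose exponential rates are arbitrarily large when $M$ is large and then $\sigma$ is small:

- $D_n^*>Md_n$, by (F1);
- some $k>Mm_n$ is bad, by (F1);
- $D_k\le(M+1)d_n$ for some $k<\sigma m_n$, by (A.4).

It remains to consider $(k/m_n,D_n^*/d_n)$ in the compact set $(\mathcal T\cap[\sigma,M])\times[0,M]$. Fix a point $(s,d)$ of this set. Suppose that a bad $k\in\mathcal K_n$ gives a pair within $\varepsilon$ of it. Then $D_n^*\ge(d-\varepsilon)_+d_n$, and

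$$
\exists k:\quad|k/m_n-s|\le\varepsilon,\quad kD_k\le(s+\varepsilon)(d+2\varepsilon)a_n,\quad Y_k\in\mathcal B_y .
$$

The displayed event depends only on the first $o(n)$ variables. By Lemmas A.1, A.2, A.6 and (F1), the joint event has rate at least

$$
\kappa(d-\varepsilon)_+^2+(s-\varepsilon)\big[\Psi((s+\varepsilon)(d+2\varepsilon))+\Lambda(y)\big].
$$

As $\varepsilon\to0$ this tends to $\kappa d^2+s\Psi(sd)+s\Lambda(y)$. A finite covering proves the upper bound.

*Lower bound.* Fix $s>0$ in the interior of $\mathcal T$, $d$ with $\Psi(sd)<\infty$, and $y'$ in the interior of $\mathcal B_y$ with $\Lambda(y')<\infty$. Choose $q>1$ with $q^3s\in\mathcal T$, and $\varepsilon>0$ with $[y'-2\varepsilon,y'+2\varepsilon]\subset\mathcal B_y$. For small $\eta$, take $g$ from Lemma A.5(iii) and put

$$
k=\lfloor sm_n\rfloor,\qquad m=\lfloor\eta n\rfloor,\qquad\delta=(d+\varepsilon)d_n,\qquad i_0=k,\quad i_{r+1}=i_r''.
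$$

Let $C_0$ be the constant of Lemma A.4 for $Q=6q^4$. For a small $\varepsilon'>0$ define

$$
\begin{aligned}
\mathcal E_1&=\{D_k\le dd_n,\ |Y_k-y'|<\varepsilon\},\\
\mathcal E_2&=\{R_{i_r}>C_0\delta\text{ whenever }i_{r+1}\le m\}\cap\{|S_m-S_k-(m-k)|\le2n^{1/2}\},\\
\mathcal E_3&=\{\sup\nolimits_{u\ge\eta}|B_n(u)-B_n(\eta)-(d+2\varepsilon)g(u)|<\varepsilon'\}.
\end{aligned}
$$

These events depend on disjoint sets of the $E_i$, so they are independent.

The two conditions in $\mathcal E_1$ are independent. Lemma A.3, and Stirling's formula for the density of $H_k$, give

$$
\log P(\mathcal E_1)\ge-\lambda s[\Psi(sd)+\Lambda(y')]-o(\lambda).
$$

The $O(\log\lambda)$ variables $R_{i_r}$ in $\mathcal E_2$ are independent. Being functions of ratios, they are jointly independent of $S_m-S_k$. Lemma A.4(ii) and Chebyshev's inequality give

$$
\log P(\mathcal E_2)\ge-Cm\delta^2-O(\log\lambda),
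$$

where $C$ does not depend on $\eta$. For small $\eta$ this is at least $-\varepsilon\lambda$. Finally, (F3) gives

$$
\log P(\mathcal E_3)\ge-\lambda(d+2\varepsilon)^2(\kappa+\varepsilon)-o(\lambda).
$$

Suppose that all three events occur. Then every $j\in\mathcal K_n$ has $D_j\le\delta$. We show that $D_j>\delta$ for all $j\ge i_1$.

If $i_1\le j\le5m$, take the largest $r$ with $i_{r+1}\le j\wedge m$. Then $i_r''\le j\le6q^4i_r$, and Lemma A.4(i) gives $D_j>\delta$.

If $j\ge4\eta n$, note that $B_n(\eta)=o(1)$, because $|S_k-k|=O(m_n/a_n)=o(n^{1/2})$. If $\varepsilon'$ is small enough, (A.8) and Lemma A.5(iii) give

$$
D_j/d_n\ge\Phi_\eta B_n(j/n)-o(1)>d+\varepsilon .
$$

Next remove the event $\{\min_{j\le\sigma k}D_j\le\delta\}$. By (A.4), for small $\sigma$ its probability is negligible compared with that of $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. On what remains, $\mathcal K_n\subset(\sigma k,i_1)$. For $j\in\mathcal K_n$, apply Lemma A.4(i) to the pair $j\wedge k\le j\vee k$. It gives $H_j=H_k(1+O(d_n))$, hence $Y_j=Y_k+O(1/\lambda)$. Thus every $j\in\mathcal K_n$ is bad.

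Let $\varepsilon\to0$ and optimize over $s,d,y'$, using the continuity of $\Psi$ and $\Lambda$. ∎

**Proof of Theorem 2.1.** In regime (M), the inequality between arithmetic and geometric means gives

$$
I([0,\infty),y)=c_*|y|^{2/3},\qquad I([0,t],0)=\pi(\kappa/2t)^{1/2}. \tag{A.9}
$$

For (i) take $\lambda=x_n^{2/3}$, so that $a_n=n^{1/2}/x_n$. The event in question is $\{\mp Y_{k_n^*}\ge1+o(1)\}$ with a deterministic $o(1)$, so Proposition A.7 gives its asymptotics.

For $|y|=1$ the first infimum in (A.9) is attained only at $s=2c_*/3$. It is strictly larger over $\mathcal T=\{s\ge0:|s-2c_*/3|\ge\varepsilon\}$, which proves the conditional statement. For (ii) take $\lambda=(n/l_n)^{1/2}$ and $t=1$. ∎

**Proof of Corollary 2.2.** Theorem 2.1 holds for arbitrarily slowly growing $x_n$. A diagonal argument therefore gives

$$
\lim_{x\to\infty}\limsup_{n\to\infty}\big|x^{-2/3}\log P\{\pm n^{1/2}(\hat\alpha_n^*/\alpha-1)\ge x\}+c_*\big|=0,
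$$

and the analogous statement for $k_n^*/n$. Tightness follows, and the portmanteau theorem gives the tails. ∎

**Proof of Theorem 2.3.** Use regime (L) with $y=1/r-1$ and $\mathcal T=[0,\infty)$. With $a=sd$, the rate is the infimum of

$$
\kappa a^2/s^2+s[\psi(a)+\varphi(y)].
$$

Minimizing over $s$ gives $J(r)$. The function $a[\psi(a)+\varphi(y)]$ is positive and continuous on $(1/2,\infty)$ and tends to infinity at both ends. Hence its minimum is attained and positive. ∎

### A.6. Proof of Theorem 3.1

Put $y=x_n/N_n^{1/2}\le1/2$ and

$$
\lambda=x_n^\gamma,\qquad d=y/\lambda,\qquad\nu=\lambda/d^2,\qquad k_0=\lceil\lambda/y^2\rceil\sim\nu/\lambda^2 .
$$

In case (a), $\nu=n$. In case (b), $(\nu/n)^\rho=d$, so $\nu=o(n)$.

Let $E_i,H_k,D_k,R_i$ be the Pareto quantities built from the $U_i$, with $q=2$. A tilde denotes the same quantities built from the observed spacings $\tilde E_i=\alpha i\log(X_{(i)}/X_{(i+1)})$. The MDSP thus minimizes $\tilde D_k$, and $\tilde H_k=\alpha/\hat\alpha_{n,k}$. When $U_{(i+1)}$ is small,

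$$
\tilde E_i=i\int_{U_{(i)}}^{U_{(i+1)}}(1+b(t))\frac{dt}t,\qquad b(t)=-\frac{\alpha tG'(t)}{1+G(t)}.
$$

*Comparison with the Pareto sample.* Fix a small $\theta>0$. Let $\Omega$ be the event that $|nU_{(i+1)}/i-1|\le\theta$ for all $\nu/\lambda\le i<n$. Binomial tail bounds give $P(\Omega^c)\le Ce^{-c\nu/\lambda}\le Ce^{-c\lambda^2}$, which is negligible.

On $\Omega$, for $\nu/\lambda\le j\le\theta n$, we have $\tilde E_l/E_l=1+O((j/n)^\rho)$ for all $l\le j$. Hence, for $k\le j$ and $4i\le j$,

$$
|\tilde H_k/H_k-1|+|\tilde D_k-D_k|+|\tilde R_i-R_i|\le C(j/n)^\rho. \tag{A.10}
$$

In case (a) the right side is read as zero. In both cases it is $O(d)$ for $j=O(\nu)$ and $o(d)$ for $j=o(\nu)$. Applying (F1) at $k_1=\lfloor\theta\nu\rfloor$ gives a constant $C_1\ge2$ such that

$$
P\{\tilde D_n^*>C_1d\}\le Ce^{-c\lambda}. \tag{A.11}
$$

*Exclusion of low thresholds.* Let $\mathcal G=\{4^rk_0:r\ge0,\ 4^{r+1}k_0\le\theta n\}$. For $4k_0\le k<n$, let $i(k)$ be the largest $i\in\mathcal G$ with $4i\le k$. Then $k\le16\,i(k)/\theta$. By Lemma A.4(i) there is $C_2$ such that

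$$
|\tilde R_{i(k)}|>C_2d\quad\Longrightarrow\quad\tilde D_k>C_1d. \tag{A.12}
$$

Consider case (b), and let $i\in\mathcal G$, $i\ge\nu$. Then $\tilde R_i-R_i=\log(1+b_1)-\log(1+b_2)$, where $b_1$ and $b_2$ are the averages of $b$ with respect to $dt/t$ over $[U_{(i+1)},U_{(2i+1)}]$ and $[U_{(2i+1)},U_{(4i+1)}]$. On $\Omega$, for small $\theta$, we have $|b_1|\asymp(i/n)^\rho$ and $b_2/b_1$ is close to $2^\rho$. Hence $|\tilde R_i-R_i|\ge2c_1(i/n)^\rho$ for some small $c_1>0$.

Choose $M\ge1$ with $c_1M^\rho>C_2$, and put

$$
\Omega'=\{|R_i|\le c_1(i/n)^\rho\text{ for all }i\in\mathcal G\text{ with }i\ge M\nu\}.
$$

By Lemma A.4(ii),

$$
1-P(\Omega')\le\sum_{i\in\mathcal G,\ i\ge M\nu}C\exp\big(-c\lambda(i/\nu)^{2\rho+1}\big)\le Ce^{-c\lambda}.
$$

On $\Omega\cap\Omega'$, (A.12) gives $\tilde D_k>C_1d$ whenever $i(k)\ge M\nu$, and in particular for all $k\ge16M\nu$. In case (a), take $M=1$ and let $\Omega'$ be the whole space. The same conclusions then hold vacuously.

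*Upper bound.* We have $k_0d^2\sim1/\lambda$ and $k_0y^2\sim\lambda$. By (A.4), (A.10), (A.11) and (F1), outside an event of probability $Ce^{-c\lambda}$ the event $\Omega$ occurs and

$$
\tilde D_n^*\le C_1d,\qquad k_0\le k_n^*\le16M\nu,\qquad\sup\nolimits_{k\ge k_0}|H_k-1|\le y/2 .
$$

If $k_n^*>k_1$, Lemma A.4(i) gives $\tilde H_{k_n^*}=\tilde H_{k_1}(1+O(d))$. In either case (A.10) yields $|\tilde H_{k_n^*}-1|\le y/2+O(d)<2y/3$. This implies $|\hat\alpha_n^*/\alpha-1|<y$.

*Lower bound.* Require the following three independent events.

1. $D_{k_0}\le d$, together with $H_{k_0}\le1-3y/2$ for the upper tail, or $H_{k_0}\ge1+3y$ for the lower tail.
2. $R_i>C_3d$ for all $i\in\mathcal G$ with $i<M\nu$. Here $C_3$ is so large that (A.10) gives $\tilde R_i>C_2d$ on $\Omega$.
3. $\Omega'$.

The first event has probability at least $e^{-C\lambda}$, by Lemma A.3, independence and the gamma density. So does the second, by Lemma A.4(ii). The third has probability tending to one.

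Remove $\Omega^c$ and $\{\min_{k\le\sigma k_0}D_k\le3d\}$. By (A.4), for small $\sigma$ the remaining event still has probability at least $e^{-C\lambda}$. On it $\tilde D_{k_0}\le2d$, while (A.12) gives $\tilde D_k>2d$ for all $k\ge4k_0$. Hence $k_n^*<4k_0$. Then (A.10) gives $D_{k_n^*}\le3d$, so $k_n^*>\sigma k_0$. Lemma A.4(i) and (A.10) now give

$$
\tilde H_{k_n^*}=H_{k_0}(1+O(d))=H_{k_0}(1+o(y)),
$$

which implies the required deviation. ∎

### A.7. Proof of Theorem 4.1

We first compare samples that share most of their observations.

**Lemma A.8.** *Let $2\le w\le2\log n$. Let $\Gamma_0\supset\dots\supset\Gamma_h$ be fixed index sets with $|\Gamma_r|=n-r$ and $h\le n/w^{10}$. Outside an event of probability $Ce^{-cw^2}+C/n$, the following holds for any two of the samples $(X_i)_{i\in\Gamma_r}$. Each index $k\ge n/w^3$ of the first has a partner $k'$ in the second such that*

$$
k'=k(1+O(w^{-10})),\qquad|k'D'_{k'}-kD_k|+|(S'_{k'}-k')-(S_k-k)|\le Cn^{1/2}w^{-4}.
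$$

*Here primes refer to the second sample.*

*Proof.* For an index set $\Gamma$ and $0<\tau\le1$, define

$$
A_\Gamma(\tau)=\sum_{i\in\Gamma}(1\{U_i<\tau\}-\tau),\qquad W_\Gamma(\tau)=\sum_{i\in\Gamma}1\{U_i<\tau\}\Big(\log\frac\tau{U_i}-1\Big),
$$

$$
\Delta_\Gamma(\tau)=\sup_{0<s\le1}|A_\Gamma(s\tau)-sA_\Gamma(\tau)+W_\Gamma(\tau)s\log s| .
$$

Within the sample $\Gamma$, at $\tau=U_{(k+1)}$ we have $W_\Gamma(\tau)=S_k-k$. If $|H_k-1|\le1/2$, expanding $s^{1/H_k}$ gives

$$
kD_k=\Delta_\Gamma(\tau)+O((S_k-k)^2/k).
$$

Moving $\tau$ within $[U_{(k)},U_{(k+1)}]$ changes $\log\tau$ by at most $E_k/k$. It therefore changes $W_\Gamma$ and $\Delta_\Gamma$ by $O(1+E_k)$.

Outside an event of probability $C/n$, every sample $\Gamma_r$ satisfies $\max_kE_k\le3\log n$, $\|A_{\Gamma_r}\|_\infty\le n^{1/2}\log n$, and $|S_k-k|\le k^{1/2}\log n$ for $k\ge n^{1/2}$. To each $\tau$ assign the index

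$$
k=\#\{i\in\Gamma_r:U_i<\tau\}\wedge(|\Gamma_r|-1).
$$

Whenever $k\ge n^{1/2}$, we then have

$$
kD_k=\Delta_{\Gamma_r}(\tau)+O(\log^2n),\qquad S_k-k=W_{\Gamma_r}(\tau)+O(\log n).
$$

Take as partners indices assigned to the same $\tau$. The bound on $A_{\Gamma_r}$ gives $k'=k(1+O(w^{-10}))$.

Both $A_\Gamma$ and $W_\Gamma$ are sums of iid terms, and $\|W_\Gamma\|_\infty\le1+\max_{k\le|\Gamma|}|S_k-k|$. By (F1), Bernstein's maximal inequality and Etemadi's inequality,

$$
\max_{r\le h}\big(\|A_{\Gamma_0\setminus\Gamma_r}\|_\infty+\|W_{\Gamma_0\setminus\Gamma_r}\|_\infty\big)\le n^{1/2}w^{-4}
$$

outside an event of probability $Ce^{-cw^2}$. The claim follows by additivity. ∎

Write $L=L_n=\log\log n$.

*Step 1. Almost surely, $D_n^*\le Ln^{-1/2}$ and $k_n^*\ge2n/L^6$ for all large $n$.*

The first assertion follows from (A.2) at $k=n-1$ and the classical laws of the iterated logarithm for the mean and the empirical cdf. By (A.4) and the Borel–Cantelli lemma, we then have $k_n^*>16n/\log^3n$ eventually.

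For the remaining range, fix $2^j<n\le2^{j+1}$ and a power of two $w$ with $L^2/4\le w\le\log n$. Consider the event that, for some such $n$,

$$
D_k\le Ln^{-1/2}\quad\text{for some }k\in[2n/w^3,\,16n/w^3].
$$

Cover the range of $n$ by $O(w^{10})$ intervals of length at most $2^j/w^{10}$, and apply Lemma A.8 to each. Outside its exceptional events, the displayed event implies $\min_{k\le Cn/w^3}D_k\le CLn^{-1/2}$ at one of the right endpoints. By (A.4), its probability is therefore at most

$$
Cw^{10}(e^{-cw^2}+2^{-j}).
$$

These bounds are summable over $w$ and $j$, because $c\log^2j\le w\le Cj$.

*Step 2. Transfer between samples.*

Apply Lemma A.8 with $w=L^2$ to two samples that both satisfy the bounds of Step 1. Using the lemma in both directions shows that their minimal distances differ by $o(n^{-1/2})$. The partner $k'$ of the minimizer $k$ of one sample is therefore a near-minimizer of the other. In regime (M) with $\lambda=L$, it satisfies

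$$
k'\sim k,\qquad Y'_{k'}=(1+o(1))Y_k+o(1). \tag{A.13}
$$

*Step 3. Borel–Cantelli arguments.*

Consider either family of pairs $(\mathcal T,y)$ in (A.9).

Suppose first that $I(\mathcal T,y)>1$. Take $n_0$ large and $n_{j+1}=n_j+\lfloor n_j/(2L_{n_j}^{20})\rfloor$. There are $O(\log^{20}i)$ such points in $[2^i,2^{i+1}]$, so $\sum_j\exp(-(1+\varepsilon)L_{n_j})<\infty$ for every $\varepsilon>0$. By Proposition A.7, almost surely $\mathcal K_{n_j}$ eventually contains no bad index. The exceptional probabilities of Lemma A.8 are also summable along this sequence. Hence (A.13) relates every $k_n^*$, $n_{j-1}<n\le n_j$, to an index that is not bad.

Suppose next that $I(\mathcal T,y)<1$. Take $n_j=j^j$, so that $L_{n_j}\sim\log j$. The samples $(X_i)_{n_{j-1}<i\le n_j}$ are independent. By Proposition A.7 and the second Borel–Cantelli lemma, infinitely many of them have only bad near-minimizers. By (F1) and (A.4), these samples eventually satisfy the bounds of Step 1. Since $n_{j-1}\le n_j/L_{n_j}^{20}$ for large $j$, Lemma A.8 applies, again with summable exceptional probabilities. Thus (A.13) relates $k_{n_j}^*$ to a bad index infinitely often.

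By (A.9), the rate equals one at $|y|=c_*^{-3/2}=4/(\pi\sqrt{27\kappa})$ and at $t=\pi^2\kappa/2$. Let $y$ and $t$ approach these values from both sides. Since $\hat\alpha_n^*/\alpha=1/H_{k_n^*}$, the theorem follows. ∎
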